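# A martingale construction of internal regret-free strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lehrer and Solan proved that a decision maker who observes only noisy signals has an internal ε-regret-free strategy, whatever her response correspondence may be. Their guarantee covers every mixed action that is used infinitely often, however rarely. We give a short proof of this theorem from three elementary facts: a finite Markov chain has a stationary distribution, a nonnegative martingale is unlikely to become large, and $\ln(1+z)\ge z-z^2$ near $0$. The strategy is explicit. The proof also bounds, uniformly over the sequences of states, the number of uses after which a mixed action is ε-optimal.

*Journal of Economic Literature* classification numbers: C72, D81, D83

Keywords: internal no regret, imperfect monitoring, response correspondence, multiplicative weights, martingales.

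## 1 Introduction

A decision maker (DM) acts repeatedly in an environment about which she holds no prior. She sees neither the states of nature nor her payoffs, and learns about them only through random signals. She would like her decisions to be justified in hindsight, whichever sequence of states occurs.

Hannan (1957) showed that a DM who observes the states can do as well in the long run as any fixed action. Foster and Vohra (1998, 1999) and Hart and Mas-Colell (2000) obtained *internal* no regret, in which the comparison is made separately over the stages in which each action was taken. Rustichini (1999) extended Hannan's result to imperfect monitoring.

Lehrer and Solan (2016) established internal no regret under imperfect monitoring. Their DM is described by a *response correspondence*, which lists the mixed actions that she deems optimal given the distributions of signals. They construct a strategy under which every mixed action that is used infinitely often is eventually almost optimal against the stages in which it was used. The proof passes to an auxiliary game with vector payoffs whose coordinates are active only at some stages. Most of the work lies in extending to this game Lehrer's (2002) version of the approachability theorem of Blackwell (1956). Perchet (2013, Section 1.3.4) treats this form of approachability in general.

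Perchet (2009, 2011) took a shorter route, in which the DM responds to calibrated forecasts of the distributions of signals. In his results the regret of a mixed action is multiplied by the frequency of its use, so they do not cover mixed actions whose frequency vanishes. The short proofs of calibration by Mannor and Stoltz (2010), Foster and Hart (2021), and Hart (2022) weight errors by frequency as well. When outcomes are observed, Noarov, Ramalingam, Roth, and Xie (2023) bound the bias of forecasts over a set of stages in terms of the size of that set. Their bound grows with the logarithm of the horizon, so it too leaves out very rare actions.

In this paper we prove the full theorem of Lehrer and Solan directly. The DM keeps a matrix of positive weights, draws her mixed action from an associated stationary distribution, and updates one row. The sum of the weights is a martingale, and hence stays bounded. Taking logarithms gives the theorem. The proof uses no auxiliary game, no approachability, calibration, or minimax theorem, and no law of large numbers.

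The ingredients have all appeared before. The finite grid of responses with full support is that of Lehrer and Solan. The stationary distribution is the device of Foster and Vohra and of Hart and Mas-Colell. Comparing forecasts by squared distances goes back to Foster and Vohra, and we use it as Perchet (2009) does, in a form that he credits to Sorin. The estimator is the usual one (Auer, Cesa-Bianchi, Freund, and Schapire, 2002; Lugosi, Mannor, and Stoltz, 2008). Stoltz and Lugosi (2005) put multiplicative weights on pairs of actions, and the linear form of our factors is from Cesa-Bianchi, Mansour, and Stoltz (2007).

Closest to our analysis are Blum and Mansour (2007), who control regret over selected stages by keeping a sum of weights bounded, and Vovk and Shafer (2005), whose forecaster prevents a gambler from becoming rich. Our contribution is the observation that this idea, applied to the realized play of a scheme like Perchet's, handles rare actions and noisy signals at once.

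Section 2 gives the definitions and states the results, and Section 3 proves them. The proof of the main theorem is in Section 3.2 and does not rely on Section 3.1.

## 2 The Model and the Main Results

### 2.1 The Model

The model and the definitions are those of Lehrer and Solan (2016). There are finite sets $A$ of actions, $\Omega$ of states, and $S$ of signals, a payoff function $u:A\times\Omega\to[0,1]$, and a monitoring structure $\mathfrak s:A\times\Omega\to\Delta(S)$. A signal reveals the action that produced it. Put $X=\Delta(A)$ and $Y=\Delta(\Omega)$, identify each state with the point mass on it, and extend $u$ bilinearly.

The *footprint* of $y\in Y$ is the vector $\mu(y)\in\mathbb R^{A\times S}$ given by
$$\mu(y)_{a,s}=\sum_{\omega\in\Omega}y_\omega\,\mathfrak s(a,\omega)(s).$$
Let $\mathcal M=\mu(Y)$ be the compact set of all footprints, and let $Y(\nu)=\{y\in Y:\mu(y)=\nu\}$ for $\nu\in\mathcal M$.

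We write $\|\cdot\|$ for the Euclidean norm and $d$ for the supremum distance, so that $d(v,v')\le\|v-v'\|$. For a point or a set $D$, in $X$ or in $\mathcal M$, the set $B(D,\varepsilon)$ consists of the points $v$ of the same space with $d(v,D)\le\varepsilon$.

A *strategy with finite range* $\widetilde X\subseteq X$ is a map $\sigma:\bigcup_{t\ge1}(\widetilde X\times S)^{t-1}\to\Delta(\widetilde X)$. Given a sequence of states $\vec\omega=(\omega^t)_{t\in\mathbb N}$, stage $t$ consists of three draws: a mixed action $x^t$ according to $\sigma$, an action $a^t$ according to $x^t$, and a signal $s^t$ according to $\mathfrak s(a^t,\omega^t)$. The law of the play is $\mathbb P_{\vec\omega,\sigma}$.

### 2.2 Internal Regret-Free Strategies

For $x\in\widetilde X$ let
$$I_x^T=\{t\le T:x^t=x\},\qquad \widehat\omega_x^T=\frac1{|I_x^T|}\sum_{t\in I_x^T}\omega^t\in Y,$$
the latter being defined once $I_x^T\neq\emptyset$. Let $E_x$ be the event that $x$ is used infinitely often.

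**Definition 1.** A strategy $\sigma$ with finite range $\widetilde X$ is *internal ε-regret-free* if, for all $\vec\omega$, $x\in\widetilde X$, and $x'\in X$, we have $\mathbb P_{\vec\omega,\sigma}$-almost surely on $E_x$
$$\limsup_{T\to\infty}\Bigg(\min_{y\in Y(\mu(\widehat\omega_x^T))}u(x',y)-\frac1{|I_x^T|}\sum_{t\in I_x^T}u(a^t,\omega^t)\Bigg)\le\varepsilon .$$

**Remark 1.** Multiplying the regret by $|I_x^T|/T$ gives a strictly weaker requirement. Suppose that there is one state and there are two actions, with payoffs $1$ and $0$. A DM who takes the inferior action exactly at stages $1,4,9,\dots$ has vanishing weighted regret, but violates Definition 1 for every $\varepsilon<1$.

**Theorem 1** (Lehrer and Solan, Theorem 2)**.** *Internal ε-regret-free strategies with finite range exist for all $\varepsilon>0$.*

### 2.3 Internal No Regret with Response Correspondences

**Definition 2.** A *response correspondence* $\mathrm R$ assigns a nonempty set $\mathrm R(\nu)\subseteq X$ to each $\nu\in\mathcal M$. A mixed action is *ε-optimal against* $\nu$ if it belongs to $B(\mathrm R(B(\nu,\varepsilon)),\varepsilon)$.

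In words, an ε-optimal mixed action is close to a response to a nearby footprint. No regularity of $\mathrm R$ is assumed. For example, a pessimistic DM has the correspondence
$$\mathrm R^{WC}(\nu)=\operatorname{argmax}_{x\in X}\ \min_{y\in Y(\nu)}u(x,y).$$

**Definition 3.** A strategy $\sigma$ with finite range $\widetilde X$ is *internal ε-regret-free w.r.t.* $\mathrm R$ if, for all $\vec\omega$, all $x\in\widetilde X$ with $\mathbb P_{\vec\omega,\sigma}(E_x)>0$, and all $\delta>0$, some $T'\in\mathbb N$ satisfies
$$\mathbb P_{\vec\omega,\sigma}\big(x\text{ is }\varepsilon\text{-optimal against }\mu(\widehat\omega_x^T)\text{ for all }T\ge T'\ \big|\ E_x\big)>1-\delta .$$

The two notions of no regret are related as follows.

**Proposition 1** (Lehrer and Solan, Proposition 1)**.** *There is $C>0$, depending only on $u$ and $\mathfrak s$, such that for all $\varepsilon>0$, every strategy that is internal ε-regret-free w.r.t. $\mathrm R^{WC}$ is internal $C\varepsilon$-regret-free.*

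Theorem 1 is therefore a consequence of the next result. Its first sentence is the main theorem (Theorem 3) of Lehrer and Solan. The second is an addition that comes out of our proof.

**Theorem 2.** *Given a response correspondence $\mathrm R$ and $\varepsilon>0$, the DM has a strategy $\sigma$ with finite range $\widetilde X$ that is internal ε-regret-free w.r.t. $\mathrm R$. Moreover, for each $\delta\in(0,1)$ there is $N(\delta)>0$ such that, for all $\vec\omega$,*
$$\mathbb P_{\vec\omega,\sigma}\big(x\text{ is }\varepsilon\text{-optimal against }\mu(\widehat\omega_x^T)\text{ for all }x\in\widetilde X\text{ and }T\text{ with }|I_x^T|\ge N(\delta)\big)\ge1-\delta. \tag{1}$$

## 3 Proofs

We use three standard facts.

**(F1)** *For every $L\times L$ matrix $W$ with positive entries there is a probability vector $p$ such that*
$$\sum_{\ell,k}p_\ell W_{\ell k}(c_\ell-c_k)=0\qquad\text{for all }c\in\mathbb R^L.$$
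Indeed, let $w$ be the sum of the entries of $W$. Consider the Markov chain that moves from $\ell$ to $k\ne\ell$ with probability $W_{\ell k}/w$ and otherwise stays put, and let $p$ be its stationary distribution. The sum above is $w$ times the expected one-step decrease of $c$, which is $0$ by stationarity.

**(F2)** (Ville, 1939) *If $(M^T)_{T\ge0}$ is a nonnegative martingale and $M^0$ is a positive constant, then with probability at least $1-\delta$ we have $M^T\le M^0/\delta$ for all $T$. In particular, $(M^T)$ is almost surely bounded.*

**(F3)** *If $|z|\le\frac12$, then $\ln(1+z)\ge z-z^2$.*

### 3.1 Proof of Proposition 1

We follow the continuity argument of Lehrer and Solan. Put $g(x,\nu)=\min_{y\in Y(\nu)}u(x,y)$. By Hoffman (1952), the distance from a point to a nonempty polyhedron $\{y:Dy\le b\}$ is at most a constant, depending only on $D$, times the largest amount by which the point violates a constraint. The polyhedra $Y(\nu)$ share one constraint matrix, and a point of $Y(\nu)$ violates the constraints of $Y(\nu')$ by at most $d(\nu,\nu')$. Since $u$ is bilinear, there is thus a constant $H$, depending only on $u$ and $\mathfrak s$, such that
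$$|g(x,\nu)-g(x',\nu')|\le H\big(d(x,x')+d(\nu,\nu')\big).$$

If $x$ is ε-optimal against $\nu$ for $\mathrm R^{WC}$, there are $\nu'\in B(\nu,\varepsilon)$ and $x''\in\mathrm R^{WC}(\nu')$ with $d(x,x'')\le2\varepsilon$. Hence, for every $x'\in X$,
$$g(x',\nu)\le g(x',\nu')+H\varepsilon\le g(x'',\nu')+H\varepsilon\le g(x,\nu)+4H\varepsilon .$$
Let $\sigma$ be internal ε-regret-free w.r.t. $\mathrm R^{WC}$, and fix $\vec\omega$ and $x\in\widetilde X$. Almost surely on $E_x$, the last display applies to $\nu=\mu(\widehat\omega_x^T)$ for all large $T$. Since $\widehat\omega_x^T\in Y(\nu)$, it gives
$$g(x',\mu(\widehat\omega_x^T))\le u(x,\widehat\omega_x^T)+4H\varepsilon. \tag{2}$$

To pass to the realized payoffs, put $\theta=\min\{\varepsilon,\frac12\}$. The product $\prod_{t\in I_x^T}\big(1+\theta[u(x,\omega^t)-u(a^t,\omega^t)]\big)$ is a positive martingale, so it is almost surely bounded by (F2). By (F3) its logarithm is at least
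$$\theta\,|I_x^T|\Big(u(x,\widehat\omega_x^T)-\frac1{|I_x^T|}\sum_{t\in I_x^T}u(a^t,\omega^t)-\theta\Big).$$
Almost surely on $E_x$, the expression in parentheses therefore has limit superior at most $0$. Together with (2), this proves the proposition with $C=4H+1$. ∎

### 3.2 Proof of Theorem 2

We attach a mixed action to each point of a grid of footprints (Step 1), define the strategy (Step 2), exhibit a positive martingale (Step 3), and take logarithms (Step 4). We may assume that $\varepsilon\le1$. We may also assume that $|A|\ge2$, since otherwise the only mixed action lies in every $\mathrm R(\nu)$.

**Step 1: Preparations.**

Choose $\mu_1,\dots,\mu_L\in\mathcal M$ so that every footprint is within Euclidean distance $\varepsilon/2$ of one of them. Choose distinct mixed actions $x_1,\dots,x_L$ with full support such that $d(x_\ell,\mathrm R(\mu_\ell))\le\varepsilon$. They form the range $\widetilde X$. By Definition 2,
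$$x_\ell\text{ is }\varepsilon\text{-optimal against every }\nu\in\mathcal M\text{ with }\|\nu-\mu_\ell\|\le\varepsilon. \tag{3}$$

Let $\xi^t\in\mathbb R^{A\times S}$ have the entry $1/x^t(a^t)$ in coordinate $(a^t,s^t)$ and $0$ elsewhere. The DM knows $\xi^t$ at the end of stage $t$. Given the past and $x^t$, the pair $(a,s)$ occurs with probability $x^t(a)\,\mathfrak s(a,\omega^t)(s)$, so the conditional mean of $\xi^t$ is $\mu(\omega^t)$.

For $1\le\ell,k\le L$ define
$$r_{\ell k}(v)=\|v-\mu_\ell\|^2-\|v-\mu_k\|^2 .$$
This function is affine, because the terms $\|v\|^2$ cancel. Consequently,
$$e^t_{\ell k}:=r_{\ell k}(\mu(\omega^t))-r_{\ell k}(\xi^t)\quad\text{has mean }0\text{ given the past and }x^t. \tag{4}$$
The quantities $|r_{\ell k}(\xi^t)|$ and $|e^t_{\ell k}|$ range over a finite set that depends on neither $t$ nor $\vec\omega$. Let $K\ge1$ bound them, and put $\lambda=\varepsilon^2/(8K^2)$. Then $\lambda K\le\frac12$.

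**Step 2: The strategy.**

The DM keeps the positive weights
$$W^T_{\ell k}=\prod_{t\in I^T_{x_\ell}}\big(1+\lambda\,r_{\ell k}(\xi^t)\big),\qquad1\le\ell,k\le L,$$
where an empty product is $1$. At stage $t$, the strategy $\sigma$ selects $x_\ell$ with probability $p^t_\ell$, where $p^t$ is given by (F1) for the matrix $W^{t-1}$.

**Step 3: A martingale.**

Fix $\vec\omega$. For the analysis only, define
$$V^T_{\ell k}=\prod_{t\in I^T_{x_\ell}}\big(1+\lambda\,e^t_{\ell k}\big),\qquad M^T=\sum_{\ell,k}\big(W^T_{\ell k}+V^T_{\ell k}\big).$$
By (4), each $V_{\ell k}$ is a positive martingale. Row $\ell$ of $W$ is updated at stage $t$ with probability $p^t_\ell$. By (4) again, the expected increment of $\sum_{\ell,k}W_{\ell k}$ at that stage, given the past, is
$$\lambda\sum_{\ell,k}p^t_\ell\,W^{t-1}_{\ell k}\Big(\|\mu(\omega^t)-\mu_\ell\|^2-\|\mu(\omega^t)-\mu_k\|^2\Big),$$
and this is $0$ by (F1). Thus $M$ is a martingale with positive summands and $M^0=2L^2$. By (F2), with probability at least $1-\delta$,
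$$W^T_{\ell k}\le2L^2/\delta\quad\text{and}\quad V^T_{\ell k}\le2L^2/\delta\qquad\text{for all }\ell,k,T. \tag{5}$$

**Step 4: $\sigma$ is internal ε-regret-free w.r.t. $\mathrm R$.**

Suppose that (5) holds. Take $\ell$ and $T$ with $n:=|I^T_{x_\ell}|\ge1$, put $\nu=\mu(\widehat\omega^T_{x_\ell})$, and choose $k$ with $\|\nu-\mu_k\|\le\varepsilon/2$. Then
$$\begin{aligned}
2\ln(2L^2/\delta)&\ge\ln W^T_{\ell k}+\ln V^T_{\ell k}&&\text{(by (5))}\\
&\ge\lambda\sum_{t\in I^T_{x_\ell}}r_{\ell k}(\mu(\omega^t))-2\lambda^2K^2n&&\text{(by (F3) and the definition of }e^t_{\ell k})\\
&=\lambda n\big(r_{\ell k}(\nu)-\varepsilon^2/4\big)&&(r_{\ell k}\text{ and }\mu\text{ are affine})\\
&\ge\lambda n\big(\|\nu-\mu_\ell\|^2-\varepsilon^2/2\big)&&\text{(by the choice of }k).
\end{aligned}$$
Hence $\|\nu-\mu_\ell\|\le\varepsilon$ whenever
$$n\ge N(\delta):=\frac{4\ln(2L^2/\delta)}{\lambda\varepsilon^2}.$$
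In view of (3), this proves (1).

Finally, fix $x\in\widetilde X$ with $\mathbb P_{\vec\omega,\sigma}(E_x)>0$. Let $G_{T'}$ be the event that $x$ is ε-optimal against $\mu(\widehat\omega_x^T)$ for all $T\ge T'$. By (1), the event $E_x\setminus\bigcup_{T'}G_{T'}$ has probability at most $\delta$ for every $\delta$, so it is null. The events $G_{T'}$ increase with $T'$, and therefore $\mathbb P_{\vec\omega,\sigma}(G_{T'}\mid E_x)\to1$, as Definition 3 requires. ∎

**Remark 2.** Rare actions need no separate treatment because the bound in (5) does not depend on $T$, while the entries of row $\ell$ acquire a factor only when $x_\ell$ is used. The only measure of time that enters Step 4 is the number of these uses.

**Remark 3.** Nature may choose $\omega^t$ at random and in response to past play, as long as her choice is conditionally independent of $(x^t,a^t)$ given that play. The proof is unchanged once "the past" at stage $t$ is understood to include $\omega^1,\dots,\omega^t$.

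**Remark 4.** Step 2 is an algorithm. At each stage it solves one linear system in $L$ unknowns and updates $L$ weights. Since $\mathcal M$ has dimension at most $|\Omega|-1$, for a fixed decision problem one can take $L=O(\varepsilon^{-(|\Omega|-1)})$. One can also take $x_\ell=(1-\varepsilon)\widetilde x_\ell+\varepsilon q_\ell$, where $\widetilde x_\ell\in\mathrm R(\mu_\ell)$ and $q_\ell\in X$ gives each action probability at least $1/(2|A|)$. Then $K=7|A|/\varepsilon$ is admissible, and $N(\delta)=O\big(|A|^2\varepsilon^{-6}\ln(2L/\delta)\big)$. We have not tried to optimize this bound. For optimal rates for the frequency-weighted regret, see Perchet (2011).
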